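\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}
\begin{frontmatter}

\title{An Approximation Scheme for Multicriteria Minimization over Common Bases and Submodular Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider minimizing a fixed number~$k$ of nonnegative linear cost functions over the common bases of two matroids given by independence oracles. Weighted sums approximate the Pareto curve of this problem within a factor of $k+\epsilon$. We give a deterministic algorithm that achieves $1+\epsilon$ in all objectives and runs in polynomial time for every fixed $\epsilon>0$. The result extends to integer submodular flows with nonnegative costs and bounds, and it covers directed cut covers and arc-connected orientations.

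Minimum $s$-$t$-cuts behave differently. Using a recent hardness theorem for sparsest cut, which we take from two preprints, we show that approximating their Pareto curve with factors $\alpha_1,\dots,\alpha_k$ is $\textsf{NP}$-hard whenever $\sum_i 1/\alpha_i>1$. For two objectives, this means that the trade-off $(1+\epsilon,1+\frac1\epsilon)$ of the weighted sum method is optimal.
\end{abstract}

\begin{keyword}
multicriteria optimization \sep approximate Pareto curve \sep matroid intersection \sep submodular flow
\end{keyword}
\end{frontmatter}

\section{Introduction}

An exact algorithm for a minimization problem with one linear objective can always be applied to a weighted sum of several objectives. Halffmann, Ruzika, Thielen, and Willems~\cite{HRTW} analyzed this approach for two objectives. In its best form, their method violates a budget on one objective by a factor of $1+\epsilon$ and loses a factor of $1+\frac1\epsilon$ in the other. One of the two factors is therefore always at least~$2$.

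\medskip

This leads to a basic question about the classical polynomially solvable problems: is the loss caused by the problem or by the method? For shortest paths and spanning trees, it is caused by the method, since these problems have multicriteria approximation schemes~\cite{PY}. Both are special cases of finding a cheapest common base of two matroids. Together with the closely related submodular flow problem, matroid intersection is one of the most general tractable models of combinatorial optimization. For this model, we know of no earlier guarantee better than that of weighted sums.

\medskip

We show that the loss can be avoided for the whole model. We also show that it cannot be avoided for minimum $s$-$t$-cuts, one of the applications listed in~\cite{HRTW}.

\subsection{Previous Work}

For $k$ objectives, exact weighted sums give a factor of $k+\epsilon$ in every objective. This follows from the work of Gla{\ss}er et al.~\cite{GRSW}. Bazgan et al.~\cite{BRTV} refine the guarantee and show that optimal solutions of weighted sums cannot do better in general.

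\medskip

Papadimitriou and Yannakakis~\cite{PY} obtain a fully polynomial approximation scheme for the Pareto curve whenever a solution of exactly prescribed cost can be found in pseudopolynomial time. Randomized algebraic algorithms do this for the intersection of two matroids represented by matrices~\cite{CGM}. For general matroids, this route is closed. Doron-Arad, Kulik, and Shachnai show that, in the oracle model, a base of prescribed cost cannot be found in pseudopolynomial time even for one matroid~\cite{DKS1}. They also show that a common base with a prescribed number of red elements cannot be found in polynomial time~\cite{DKS2}.

\medskip

A second route is to round a linear program. Ravi and Goemans~\cite{RG} obtain an approximation scheme in this way for bicriteria spanning trees, and Grandoni et al.~\cite{GRSZ} obtain one for the bases of a single matroid with several budgets. For two matroids, there are schemes for maximizing the weight of a common \emph{independent set} under one budget (Berger et al.~\cite{BBGS}) or several budgets (Chekuri, Vondr\'ak, and Zenklusen~\cite{CVZ}). These schemes restore feasibility by discarding a few elements. They do not extend directly to common bases, because replacing even one discarded element can cost as much as an entire solution.

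\medskip

For the bicriteria minimum $s$-$t$-cut problem, a fully polynomial approximation scheme is ruled out in~\cite{PY} unless $\textsf{P}=\textsf{NP}$. That result does not exclude any constant factor greater than~$1$.

\subsection{Our Contribution}

For fixed $k$ and $\epsilon>0$, we compute an $\epsilon$-Pareto curve for minimizing $k$ nonnegative linear costs over the common bases of two arbitrary matroids in deterministic polynomial time (Theorem~\ref{thm:pareto}). The degree of the polynomial depends on $k$ and~$\epsilon$. By~\cite{DKS1}, no fully polynomial scheme exists in the oracle model. Theorem~\ref{thm:flows} extends the scheme to integer submodular flows with nonnegative costs and nonnegative bounds encoded in binary.

\medskip

The algorithm first finds a set that nearly meets the budgets and lacks only a constant number of elements of being a common base. If this set can be completed cheaply, we are done. Otherwise, duality yields a sequence of separations such that every common base must pay to cross all of them. We use these separations to fix a part of an almost optimal solution that accounts for a constant share of its cost, and we recurse on the rest.

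\medskip

This dichotomy between a cheap repair and a family of dual cuts is borrowed from the reduction of path TSP to TSP by Traub, Vygen, and Zenklusen~\cite{TVZ}. In a graph, guessing the few solution edges in a cut makes its two sides independent. In a matroid it does not, and the two sides can interact in exponentially many ways. Our main tool, Proposition~\ref{prop:list}, shows that a polynomial list nevertheless contains an optimal partial solution for every such interaction. Two further steps adapt known ideas: the rounding follows the treatment of bipartite matchings in~\cite{GRSZ}, and the weights are chosen by Blackwell's approachability argument~\cite{Blackwell}.

\medskip

For undirected minimum $s$-$t$-cuts, weighted sums achieve the factors $\alpha_1,\dots,\alpha_k$ whenever $\sum_i1/\alpha_i<1$. We show $\textsf{NP}$-hardness whenever $\sum_i1/\alpha_i>1$ (Theorem~\ref{thm:cuts}). The proof is a short reduction from a gap theorem for sparsest cut stated in the preprints~\cite{OpenAI,Bonnet}. None of our algorithmic results depends on these preprints.

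\medskip

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:alg} develops the algorithm for given budgets, and Section~\ref{sec:pareto} derives the result on Pareto curves. Submodular flows are treated in Section~\ref{sec:app} and cuts in Section~\ref{sec:cuts}.

\section{Problem Definition}\label{sec:def}

Inequalities between vectors are meant componentwise, and $\one$ is the all-ones vector.

\begin{defn}
Consider a minimization problem with objectives $f_1,\dots,f_k$. A set of feasible solutions is an \emph{$(\alpha_1,\dots,\alpha_k)$-approximate Pareto curve} if, for every feasible solution~$x$, it contains a solution~$x'$ with $f_i(x')\le\alpha_if_i(x)$ for all~$i$. If all $\alpha_i$ equal $1+\epsilon$, it is an \emph{$\epsilon$-Pareto curve}.
\end{defn}

\begin{defn}
An instance of the \emph{$k$-criteria common base problem} consists of two matroids $M_1,M_2$ on a set~$E$ of $n$ elements and a cost vector $c(e)\in\Q^k_{\ge0}$ for each $e\in E$. The matroids are given by independence oracles and have at least one common base. The feasible solutions are the common bases~$B$, and the components of $c(B)=\sum_{e\in B}c(e)$ are to be minimized.
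\end{defn}

We write $r_1,r_2$ for the rank functions and $r=r_1(E)=r_2(E)$. The matroid obtained from~$M$ by contracting~$S$ and restricting to~$A$ is $(M/S)|A$. The \emph{total cost} of an element is
\[
w(e)=c_1(e)+\dots+c_k(e).
\]
For $x\in\mathbb{R}^E$, we put $x(S)=\sum_{e\in S}x_e$ and $c(x)=\sum_e x_ec(e)$, and we define $w(x)$ likewise.

\medskip

The base polytope of~$M_i$ is
\[
P_i=\{x\in\mathbb{R}^E: x(E)=r,\ x(S)\le r_i(S)\text{ for all }S\subseteq E\}.
\]
In polynomial time, one can find a vertex of the intersection of $P_1\cap P_2$ with given rational halfspaces, or detect that it is empty~\cite{GLS}. A common base of minimum weight can also be found in polynomial time. We use Frank's weight splitting theorem in the following two forms; see also~\cite[Chapter~41]{Schrijver}.

\begin{lem}[Frank~\cite{Frank}]\label{lem:split}
Let $u\in\Q^E$.
\begin{enumerate}
\item[(a)] In polynomial time, one can compute a set~$J$ and a splitting $u=u_1+u_2$ such that $J$ is an independent set of maximum $u_i$-weight in~$M_i$ for $i=1,2$.
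\item[(b)] If $X$ is a common base of minimum $u$-weight, there is a splitting $u=u_1+u_2$ such that $X$ is a base of minimum $u_i$-weight in~$M_i$ for $i=1,2$.
\end{enumerate}
\end{lem}

\section{An Approximation Algorithm for Given Budgets}\label{sec:alg}

Suppose that some common base satisfies $c(B)\le\one$. We show how to find one with $c(B)\le(1+3\epsilon)\one$. We may assume that $1/\epsilon$ is a positive integer. The algorithm uses the constants
\begin{gather*}
d=\frac{15k^2}{\epsilon},\qquad \Theta=\frac{\epsilon}{d},\qquad H=\frac{2k}{\Theta},\qquad \zeta=\frac{\epsilon}{H},\\
Q=\frac{4k}{\zeta},\qquad \gamma=\frac{\zeta^2}{8kQ^2},\qquad m=4+\frac{4k}{\gamma},\qquad t=\frac{km}{\Theta}.
\end{gather*}
Here $d,H,Q,m,t$ are integers bounded by a polynomial in $k/\epsilon$. Running times of the form $n^{\mathcal{O}(\cdot)}$ omit a factor polynomial in the encoding length.

\subsection{Rounding and Repair}

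The first step meets the budgets almost exactly but gives up a constant number of elements.

\begin{prop}\label{prop:round}
Let $b\in\Q^k$ with $b\le2\cdot\one$. In polynomial time, one can either conclude that no common base satisfies $c(B)\le b$, or find a common independent set~$I$ with $|I|\ge r-d$ and $c(I)\le b+\epsilon\one$.
\end{prop}

\begin{proof}
If $\{x\in P_1\cap P_2:c(x)\le b\}$ is empty, the first conclusion holds. Otherwise, let $x$ be a vertex of this polytope and let $F=\{e:0<x_e<1\}$.

Fix $i\in\{1,2\}$ and call $S$ \emph{tight} if $x(S)=r_i(S)$. Tight sets are closed under union and intersection. By submodular function minimization, compute a maximal chain $\emptyset=S_0\subset\dots\subset S_p=E$ of tight sets. We call the differences $S_j\setminus S_{j-1}$ the \emph{blocks} of~$M_i$. They have three properties.
\begin{itemize}
\item Every tight set~$T$ is a union of blocks, because $S_{j-1}\cup(T\cap S_j)$ is tight for every~$j$.
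\item Let $e\in S_j\setminus S_{j-1}$. If $x_e=1$, then $S_{j-1}\cup\{e\}$ is tight, and if $x_e=0$, then $S_j\setminus\{e\}$ is tight. Hence every element outside~$F$ is a block by itself. Since $x$ has an integer sum on each block, blocks inside~$F$ have at least two elements, and the sum is~$1$ if there are exactly two.
\item If $e\in S_j\setminus S_{j-1}$ and $x_e>0$, then $S_{j-1}$ does not span~$e$. Hence a subset of the support of~$x$ with at most one element in each block is independent in~$M_i$.
\end{itemize}

From now on, we count the blocks of both matroids separately. Since $x$ is a vertex, no nonzero vector~$z$ supported on~$F$ has $c(z)=0$ and sum zero on every block. Thus there are at least $|F|-k$ blocks inside~$F$, and summing over these gives $\sum_D(|D|-2)\le2k$. Call a block \emph{large} if it has at least three elements. The sizes of the large blocks then add up to at most~$6k$.

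Form a multigraph on~$F$ whose edges are the two-element blocks. The degree of an element is $2$ minus the number of large blocks containing it. So the components are cycles and at most $3k$ paths, and all elements of large blocks are ends of paths. The edges of a cycle alternate between the two matroids. Each cycle therefore supports a $\pm1$-vector with sum zero on every block, which shows that there are at most $k$ cycles.

Discard the ends of all paths and one element of each cycle. This removes at most $7k$ elements and leaves at most $4k$ paths. Scan each of these paths while adding up the values $w(e)x_e$. Whenever an element brings the sum above $\epsilon/k$, discard it and reset the sum to zero. As $w(x)\le2k$, this happens at most $2k^2/\epsilon$ times. We are left with at most $4k+2k^2/\epsilon$ paths, called \emph{segments}.

Split each segment into two classes, consisting of its elements in odd and in even positions. Consecutive $x$-values add up to~$1$, so on each segment $x$ is a convex combination of the incidence vectors of the two classes. It follows that the cheaper class has total cost at most $\epsilon/k$. Moreover, the size of either class is at least the sum of~$x$ on the segment minus~$1$.

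Now treat the coefficient of each convex combination as a variable in $[0,1]$. Impose the $k$ constraints that the cost vector, summed over all segments, does not increase. A vertex of this polytope has at most $k$ fractional coordinates. For each integral coordinate, select the corresponding class. For each fractional one, select the cheaper class. Let $I$ consist of the selected classes and all elements with $x_e=1$.

The set~$I$ has at most one element in each block, so it is independent in both matroids. It satisfies $c(I)\le c(x)+\epsilon\one$ and
\[
|I|\ge r-(7k+2k^2/\epsilon)-(4k+2k^2/\epsilon)\ge r-d.\qedhere
\]
\end{proof}

Next we describe the obstacle to completing~$I$. Given $\pi\in\Q^E$, associate with each element~$e$ the interval $[\pi(e),\pi(e)+w(e))$. Every level $\theta\in\mathbb{R}$ partitions~$E$ into
\begin{align*}
U_\theta&=\{e:\theta<\pi(e)\},\\
Z_\theta&=\{e:\pi(e)\le\theta<\pi(e)+w(e)\},\\
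L_\theta&=\{e:\pi(e)+w(e)\le\theta\}.
\end{align*}

\begin{defn}
The vector~$\pi$ is a \emph{barrier} if $r_1(U_\theta)+r_2(L_\theta)<r$ for all $\theta\in(0,\Theta)$.
\end{defn}

\begin{prop}\label{prop:repair}
Given a common independent set~$I$ with $|I|\ge r-d$, one can find in polynomial time either a common base~$J$ with $c(J)\le c(I)+\epsilon\one$ or a barrier.
\end{prop}

\begin{proof}
Put $u(e)=\Theta$ for $e\in I$ and $u(e)=\Theta-w(e)$ for $e\notin I$. Compute $J,u_1,u_2$ as in Lemma~\ref{lem:split}(a). If $|J|=r$, then
\[
\Theta r-w(J\setminus I)=u(J)\ge u(I)\ge\Theta(r-d).
\]
Hence $w(J\setminus I)\le\Theta d=\epsilon$, and we return~$J$.

Suppose that $|J|<r$. Put $\pi=u_1$, fix $\theta\in(0,\Theta)$, and let $L'=\{e:u_2(e)\ge\Theta-\theta\}$. Since $u(e)\ge\Theta-w(e)$, we have $L_\theta\subseteq L'$. Since $u(e)\le\Theta$, the sets $U_\theta$ and $L'$ are disjoint. By the optimality of~$J$, every element~$e$ with $u_i(e)>0$ is spanned in~$M_i$ by the elements of~$J$ of $u_i$-weight at least $u_i(e)$. Therefore,
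\[
r_1(U_\theta)+r_2(L_\theta)\le|J\cap U_\theta|+|J\cap L'|\le|J|<r.\qedhere
\]
\end{proof}

For a barrier, every common base~$B$ and every $\theta\in(0,\Theta)$ satisfy
\begin{equation}\label{eq:slack}
\bigl(r_1(U_\theta)-|B\cap U_\theta|\bigr)+\bigl(r_2(L_\theta)-|B\cap L_\theta|\bigr)<|B\cap Z_\theta|.
\end{equation}
Both terms on the left are nonnegative, which has two consequences. First, the intervals of the elements of~$B$ cover $(0,\Theta)$, and in particular $w(B)\ge\Theta$. Second, if $B\cap Z_\theta$ is small, then $B\cap U_\theta$ almost spans $U_\theta$ in~$M_1$, and $B\cap L_\theta$ almost spans $L_\theta$ in~$M_2$.

\subsection{Optimizing Between Two Levels}

The best way to choose the elements between two levels depends on the rest of the solution, which we do not know. The next proposition shows that only polynomially many choices can be best.

\begin{prop}\label{prop:list}
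Suppose that we are given a barrier, levels $0<\theta<\theta'<\Theta$, and weights $u\in\Q^E$. Let $A=U_\theta\cap L_{\theta'}$. In time $n^{\mathcal{O}(t)}$, one can compute a list of subsets of~$A$ with the following property. For every common base~$B$ with $|B\cap Z_\theta|\le t$ and $|B\cap Z_{\theta'}|\le t$, the list contains a set~$X$ such that $(B\setminus A)\cup X$ is a common base and $u(X)\le u(B\cap A)$.
\end{prop}

\begin{proof}
Perturb~$u$ so that distinct subsets of~$A$ have distinct weights and all strict inequalities between weights of subsets are preserved. Define
\[
K_1=(M_1/U_{\theta'})|A\qquad\text{and}\qquad K_2=(M_2/L_\theta)|A.
\]
These matroids do not depend on~$B$. Enumerate all $Y\subseteq A$ with $|Y|\le8t$ and all $Y_0,Y_1,Y_2\subseteq Y$. For each choice, find the set $T\subseteq A\setminus Y$ of minimum $u$-weight such that
\begin{equation}\label{eq:T}
T\cup Y_i\text{ is a base of }K_i\qquad(i=1,2).
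\end{equation}
This is a weighted matroid intersection problem on minors of $K_1$ and~$K_2$. If $T$ exists, add $T\cup Y_0$ to the list.

\medskip

Now fix~$B$, and put $C=B\setminus A$ and $N_i=(M_i/C)|A$. The bases of~$N_i$ are the subsets of~$A$ that extend $C$ to a base of~$M_i$. Let $X$ be the common base of $N_1$ and~$N_2$ of minimum $u$-weight. It suffices to show that $X$ is on the list.

By Lemma~\ref{lem:split}(b), there is a splitting $u=u_1+u_2$ on~$A$ such that $X$ is a base of minimum $u_i$-weight in~$N_i$. We claim that $K_i$ has a base~$X_i$ of minimum $u_i$-weight with $|X\triangle X_i|\le4t$.

Consider $i=1$. Order~$A$ by nondecreasing $u_1$-weight, with elements of~$X$ first in case of ties. For $S\subseteq E\setminus A$, let $G(S)$ be the set of elements of~$A$ that are not spanned in~$M_1$ by~$S$ together with their predecessors. This is the greedy base of $(M_1/S)|A$. It has $r_1(S\cup A)-r_1(S)$ elements, and it can only lose elements when $S$ grows.

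Write $U=U_{\theta'}$. We have $G(C)=X$, and we define $X_1=G(U)$. Both sets contain $G(C\cup U)$. Submodularity and~\eqref{eq:slack} give
\[
r_1(C\cup U)\le|C|+r_1(U)-|B\cap U|\le|C|+t.
\]
Since $C\cup A$ has rank~$r$ and $|X|=|B\cap A|=r-|C|$, we get $|G(C\cup U)|\ge|X|-t$. On the other hand, $U\cup A\subseteq U_\theta\subseteq U\cup A\cup Z_{\theta'}$, so \eqref{eq:slack} yields
\[
|X_1|\le r_1(U_\theta)-|B\cap U|\le|B\cap U_\theta|+t-|B\cap U|\le|X|+2t.
\]
Thus $|X\triangle X_1|\le t+3t$. For $i=2$, the same argument applies with $L_\theta$ in place of~$U$, using $L_\theta\cup A\subseteq L_{\theta'}\subseteq L_\theta\cup A\cup Z_\theta$. This proves the claim.

\medskip

Consider the choice
\[
Y=(X\triangle X_1)\cup(X\triangle X_2),\qquad Y_0=X\cap Y,\qquad Y_i=X_i\cap Y\quad(i=1,2).
\]
The set $X\setminus Y=X_1\setminus Y=X_2\setminus Y$ satisfies~\eqref{eq:T}. Any set~$T$ satisfying~\eqref{eq:T} has $u_i(T\cup Y_i)\ge u_i(X_i)$, that is, $u_i(T)\ge u_i(X\setminus Y)$ for $i=1,2$. Adding these inequalities gives $u(T)\ge u(X\setminus Y)$. As weights of subsets are distinct, the algorithm finds $T=X\setminus Y$ and lists~$X$.
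\end{proof}

\subsection{Fixing a Part of the Solution}

We now cut the barrier into many thin layers and optimize a different weighted sum in each. The weights are chosen so that the errors of different layers almost cancel.

\begin{prop}\label{prop:progress}
Given a barrier, one can compute in time $n^{\mathcal{O}(mt)}$ a list of pairs $(F,X)$ with $X\subseteq F\subseteq E$ such that, for every common base~$B$ with $w(B)\le k$, some pair satisfies the following:
\begin{enumerate}
\item[(i)] $w(B\cap F)\ge\Theta/2$;
\item[(ii)] $(B\setminus F)\cup X$ is a common base;
\item[(iii)] $c(X)\le c(B\cap F)+\zeta\one$.
\end{enumerate}
\end{prop}

\begin{proof}
We first construct the pair from~$B$ and then count the possible outcomes.

Divide $(0,\Theta)$ into $m$ open windows of length $\Theta/m$. Since
\[
\int_0^\Theta|B\cap Z_\theta|\,d\theta\le w(B)\le k,
\]
the $j$-th window contains a level~$\theta_j$ with $|B\cap Z_{\theta_j}|\le km/\Theta=t$. Let $Z=\bigcup_jZ_{\theta_j}$, and define the \emph{layers} $A_j=U_{\theta_j}\cap L_{\theta_{j+1}}$ for $1\le j<m$. The layers are disjoint from each other and from~$Z$. Call $A_j$ \emph{light} if $w(B\cap A_j)\le\gamma$. Let $F$ be the union of~$Z$ and all light layers.

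If $A_j$ is light and $\theta_j<\theta<\theta_{j+1}$, then $Z_\theta\subseteq Z_{\theta_j}\cup A_j\cup Z_{\theta_{j+1}}\subseteq F$. By~\eqref{eq:slack}, $\theta$ then lies in the interval of an element of $B\cap F$. At most $k/\gamma$ layers are not light, and $\theta_{j+1}-\theta_j\le2\Theta/m$ for all~$j$. Hence
\[
w(B\cap F)\ge\Theta-\frac{2\Theta}{m}-\frac{k}{\gamma}\cdot\frac{2\Theta}{m}=\frac{\Theta}{2},
\]
which is~(i).

\medskip

Renumber the light layers as $A_1,\dots,A_p$ and put $a_j=c(B\cap A_j)$. Starting with~$B$, we modify the current base one layer at a time. In step~$j$, we choose $\lambda_j\in\{1,\dots,Q\}^k$ as described below and apply Proposition~\ref{prop:list} with $u(e)=\lambda_j\cdot c(e)$. The current base still agrees with~$B$ on $Z$ and on~$A_j$. We can thus replace its part in~$A_j$ by a listed set~$X_j$ with
\begin{equation}\label{eq:step}
\lambda_j\cdot c(X_j)\le\lambda_j\cdot a_j
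\end{equation}
and again obtain a common base. The set $X=(B\cap Z)\cup X_1\cup\dots\cup X_p$ then satisfies~(ii).

Put $\Delta_j=c(X_j)-a_j$. Let $v_j$ be the componentwise positive part of $\Delta_1+\dots+\Delta_j$, with $v_0=0$. If $v_{j-1}=0$, choose $\lambda_j=\one$. Otherwise, choose $\lambda_j\in\{1,\dots,Q\}^k$ of the form
\[
\lambda_j=\frac{Q\,v_{j-1}}{\|v_{j-1}\|_\infty}+\xi\qquad\text{with }\xi\in[0,1]^k.
\]
We have $\lambda_j\cdot\Delta_j\le0$ by~\eqref{eq:step}, and $-\xi\cdot\Delta_j\le\|a_j\|_1$ since costs are nonnegative. In both cases,
\[
v_{j-1}\cdot\Delta_j\le\|v_{j-1}\|_2\,\|a_j\|_1/Q.
\]
Inequality~\eqref{eq:step} also gives $\|c(X_j)\|_1\le Q\|a_j\|_1$. As $\|a_j\|_1\le\gamma$, it follows that
\[
\|\Delta_j\|_2^2\le\|c(X_j)\|_2^2+\|a_j\|_2^2\le2Q^2\gamma\|a_j\|_1.
\]
Let $\nu=\max_j\|v_j\|_2$. Then
\[
\|v_j\|_2^2\le\|v_{j-1}+\Delta_j\|_2^2\le\|v_{j-1}\|_2^2+\Bigl(\frac{2\nu}{Q}+2Q^2\gamma\Bigr)\|a_j\|_1.
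\]
Summing and using $\sum_j\|a_j\|_1\le k$, we obtain $\nu^2\le\nu\zeta/2+\zeta^2/4$. Thus $\nu\le\zeta$, which implies~(iii).

\medskip

The partition $(U_\theta,Z_\theta,L_\theta)$ takes at most $2n+1$ values as $\theta$ varies, so that many candidate levels per window suffice. The pair $(F,X)$ is determined by the $m$ levels, the at most $mt$ elements of $B\cap Z$, the set of light layers, the vectors~$\lambda_j$, and one entry from each of at most $m$ lists. We can enumerate all these choices in time $n^{\mathcal{O}(mt)}$ without knowing~$B$.
\end{proof}

\subsection{The Algorithm}

The following recursive procedure receives two matroids, a budget vector~$b$, and a depth~$h$. It returns a possibly empty collection of common bases. The first call has $b=\one$ and $h=0$.

\begin{enumerate}
\item Apply Proposition~\ref{prop:round}. If it reports infeasibility, return nothing.
\item Apply Proposition~\ref{prop:repair} to the resulting set~$I$. If it yields a common base, return this base.
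\item Otherwise, we have a barrier. If $h=H$, return nothing.
\item Compute the list of Proposition~\ref{prop:progress}. For every pair $(F,X)$ such that some common base meets $F$ exactly in~$X$, call the procedure with the matroids $(M_i/X)|(E\setminus F)$, the budget $b-c(X)+\zeta\one$, and the depth $h+1$. Add $X$ to each set returned by this call, and return all sets obtained in this way.
\end{enumerate}

The budget at depth~$h$ is at most $(1+h\zeta)\one\le2\cdot\one$, so Proposition~\ref{prop:round} always applies. A base returned in Step~2 exceeds the current budget by at most $2\epsilon\one$. Every set returned by the first call is therefore a common base of cost at most $(1+H\zeta+2\epsilon)\one=(1+3\epsilon)\one$.

\medskip

We claim that a call at depth~$h$ returns at least one set whenever its instance has a common base~$B$ with
\[
c(B)\le b\qquad\text{and}\qquad w(B)\le k-h\Theta/2.
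\]
Step~1 cannot report infeasibility in this situation. If $h=H$, then $w(B)=0$, so no barrier exists and Step~2 succeeds. If $h<H$ and Step~2 yields a barrier, consider the pair $(F,X)$ that Proposition~\ref{prop:progress} provides for~$B$. By~(ii), the corresponding call is made, and $B\setminus F$ is a common base of its instance. By (iii) and~(i), this base satisfies both conditions at depth $h+1$. The claim follows by downward induction on~$h$. It applies to the first call, since $c(B)\le\one$ implies $w(B)\le k$.

\medskip

The total running time is $n^{\mathcal{O}(Hmt)}$. For general budgets $b\ge0$, we divide $c_i$ by~$b_i$ if $b_i>0$. If $b_i=0$, we delete all elements with $c_i(e)>0$ and stop if no common base survives. Replacing $\epsilon$ by $\epsilon/3$, we arrive at the main result of this section.

\begin{thm}\label{thm:budget}
There is a deterministic algorithm that, given an instance of the $k$-criteria common base problem, budgets $b\in\Q^k_{\ge0}$, and $0<\epsilon\le1$, finds a common base of cost at most $(1+\epsilon)b$ whenever one of cost at most~$b$ exists. Its running time is $n^{\operatorname{poly}(k/\epsilon)}$ times a polynomial in the encoding length.
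\end{thm}

\section{Obtaining an Approximate Pareto Curve}\label{sec:pareto}

Every nonzero value of the $i$-th objective lies between the smallest positive $c_i(e)$ and $c_i(E)$. Cover this range by a geometric sequence with ratio $1+\epsilon$ and add the value~$0$. For fixed~$k$, this gives a grid of polynomially many budget vectors, as in~\cite{PY}. For every common base~$B$, the grid contains a vector~$b$ with $c(B)\le b\le(1+\epsilon)c(B)$. We apply Theorem~\ref{thm:budget} to all grid points and rescale~$\epsilon$.

\begin{thm}\label{thm:pareto}
For fixed $k$ and $\epsilon>0$, an $\epsilon$-Pareto curve for minimizing $k$ nonnegative linear costs over the common bases of two matroids, given by independence oracles, can be computed in deterministic polynomial time.
\end{thm}

In particular, the budget-constrained problem of~\cite{HRTW} has a $(1+\epsilon,1+\epsilon)$-approximation algorithm for common bases.

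\medskip

In the oracle model, the running time cannot be polynomial in $1/\epsilon$, even for $k=2$ and $M_1=M_2$. To see this, take integer costs $0\le c_1(e)\le C$ and put $c_2(e)=C-c_1(e)$. For $\epsilon<1/(rC)$, an $\epsilon$-Pareto curve contains a base of every attainable $c_1$-cost. A fully polynomial scheme would thus find a base of prescribed cost in pseudopolynomial time, contradicting~\cite{DKS1}.

\section{Applications}\label{sec:app}

Let $(V,A)$ be a digraph with integer bounds $0\le\ell_a\le u_a$ on its arcs. Let $g\colon2^V\to\mathbb{Z}$ be a submodular function with $g(\emptyset)=g(V)=0$, given by an oracle whose values have polynomial encoding length. A \emph{submodular flow} is a vector $z\in\mathbb{R}^A$ with $\ell\le z\le u$ and
\[
z(\delta^{\mathrm{in}}(S))-z(\delta^{\mathrm{out}}(S))\le g(S)\qquad\text{for all }S\subseteq V.
\]
Edmonds and Giles~\cite{EG} proved that these vectors form an integral polytope for every choice of integer bounds. Linear programs over this polytope, with additional explicit constraints, can be solved in polynomial time~\cite{GLS}. We assume that a flow exists.

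The case of unit bounds reduces to matroid intersection by a construction of Frank and Tardos~\cite{FT1}, which we recall.

\begin{prop}\label{prop:unit}
Let $\ell=0$ and $u=\one$, and suppose that arc~$a$ costs $c(a,z_a)$, where $c(a,0),c(a,1)\in\Q^k_{\ge0}$. For fixed $k$ and $\epsilon>0$, an $\epsilon$-Pareto curve for the integer submodular flows can be computed in polynomial time.
\end{prop}

\begin{proof}
Let $E=A\times\{0,1\}$, and let the bases of~$M_1$ select one of $(a,0)$ and $(a,1)$ for each arc~$a$. Place $(a,0)$ at the tail of~$a$ and $(a,1)$ at its head. For $S\subseteq V$, let $E_S$ be the set of elements placed in~$S$, and let $g'(S)$ be $g(S)$ plus the number of arcs with tail in~$S$. A base~$B$ of~$M_1$ encodes a flow if and only if $|B\cap E_S|\le g'(S)$ for all~$S$.

The function~$g'$ is submodular, and it is nonnegative because a flow exists. Hence $T\mapsto\min\{g'(S):T\subseteq E_S\}$ is an integer polymatroid rank function on~$E$. The matroid~$M_2$ that it induces has as independent sets those~$J$ with $|J\cap E_S|\le g'(S)$ for all~$S$; see~\cite[Chapter~44]{Schrijver}. Independence can be tested by submodular function minimization. Since $g'(V)=|A|$, the common bases are exactly the integer flows, and Theorem~\ref{thm:pareto} applies.
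\end{proof}

For general bounds, splitting arcs into parallel unit arcs can take exponential time. We therefore first confine the flow to a box of polynomial width.

\begin{thm}\label{thm:flows}
For fixed $k$ and $\epsilon>0$, an $\epsilon$-Pareto curve for minimizing $c(z)=\sum_az_ac(a)$, where $c(a)\in\Q^k_{\ge0}$, over the integer submodular flows with bounds $0\le\ell\le u$ can be computed in deterministic polynomial time. The bounds may be encoded in binary.
\end{thm}

\begin{proof}
Use a grid of budgets as in Section~\ref{sec:pareto}. A zero budget is handled by fixing the affected arcs to zero. After scaling, it suffices to produce a list containing an integer flow of cost at most $(1+\mathcal{O}(\epsilon))\one$ whenever some integer flow~$z^*$ has $c(z^*)\le\one$. Again, let $1/\epsilon$ be an integer.

Put $n=|A|$ and $\sigma=\epsilon/(4kn^2)$. Since $w(z^*)\le k$, there is a value $\tau\in\{\sigma,\sigma^2,\dots,\sigma^{k/\epsilon}\}$ such that the arcs with $\sigma\tau<w(a)\le\tau$ contribute at most~$\epsilon$ to $w(z^*)$. Call these arcs \emph{medium}, those with $w(a)>\tau$ \emph{expensive}, and the others \emph{cheap}. Let $q$ be the cost vector of~$z^*$ on the cheap arcs, rounded up to multiples of~$\epsilon$. We try all possibilities for $\tau$ and~$q$.

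Compute a fractional flow~$y$ with $w(y)\le k$, total cost at most~$\epsilon$ on the medium arcs, and cost vector at most~$q$ on the cheap arcs. For the correct guess, $z^*$ shows that $y$ exists. By integrality, we can compute an integer flow~$z'$ with $\lfloor y\rfloor\le z'\le\lceil y\rceil$. On each expensive arc, both $z'$ and $z^*$ are at most $2k/\tau$. Their differences on these arcs thus have absolute values adding up to at most $R=2kn/\tau$.

We move $z'$ towards~$z^*$ as follows. Suppose that the current integer flow~$z$ differs from~$z^*$ on an expensive arc~$a$. Consider the flows that lie componentwise between $z$ and $z+\operatorname{sign}(z^*-z)$. They form an integral polytope, which contains $z+\beta(z^*-z)$ for small $\beta>0$. Some vertex therefore differs from~$z$ on~$a$, and we move to it. After at most $R$ moves, we reach an integer flow~$z''$ that agrees with~$z^*$ on all expensive arcs, lies between $z'$ and~$z^*$, and satisfies $\|z''-z'\|_\infty\le R$.

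Since $z''\le z^*+y+\one$, the medium arcs contribute at most $2\epsilon+n\tau\le3\epsilon$ to $w(z'')$. The cost vector of~$z''$ on the cheap arcs is at most $q+n(R+1)\sigma\tau\one\le q+\epsilon\one$. Hence $c(z'')\le(1+5\epsilon)\one$.

The algorithm restricts the bounds to values within distance~$R$ of~$z'$ and subtracts the new lower bounds. This changes $g$ by a modular function and removes a nonnegative constant from each objective. It then splits each arc into at most $2R$ unit arcs. As $R$ is polynomial in~$n$, Proposition~\ref{prop:unit} yields in polynomial time a list containing a flow of cost at most $(1+\epsilon)c(z'')$.
\end{proof}

Ordinary integer flows are the case of a modular function~$g$. Directed cut covers and arc-connected orientations are standard examples of submodular flows with unit bounds~\cite[Chapters~55, 60, 61]{Schrijver}; see~\cite{FT2} for passing from crossing submodular constraints to the form used here. Feedback arc sets of a planar digraph are the directed cut covers of its dual.

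\begin{cor}
For fixed $k$ and $\epsilon>0$ and nonnegative linear costs, an $\epsilon$-Pareto curve can be computed in deterministic polynomial time for each of the following minimization problems:
\begin{itemize}
\item integer flows with given demands and capacities encoded in binary;
\item directed cut covers, and feedback arc sets in planar digraphs;
\item orientations of a graph with a prescribed lower bound on the arc-connectivity, where both directions of an edge have their own costs.
\end{itemize}
\end{cor}

Finally, suppose that the elements of two matroids are colored red and blue, and that some common base has exactly $q$ red elements. Finding such a base is intractable in the oracle model~\cite{DKS2}. Theorem~\ref{thm:budget}, applied with one objective per color, finds a common base whose number of red elements is within $\epsilon r$ of~$q$.

\section{Minimum Cut Problems}\label{sec:cuts}

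In the \emph{$k$-criteria minimum $s$-$t$-cut problem}, each edge of an undirected graph has a nonnegative cost vector, and the objectives $f_1,\dots,f_k$ are the costs of a cut separating two given vertices. As in~\cite{HRTW}, we assume here that all objective values are positive.

Let $\rho=\sum_i1/\alpha_i$. If some cut has cost at most~$b$, then a cut minimizing $\sum_if_i/(\alpha_ib_i)$ satisfies $f_i\le\rho\,\alpha_ib_i$ for all~$i$. For $\rho<1$, a sufficiently fine grid of budgets thus gives an $(\alpha_1,\dots,\alpha_k)$-approximate Pareto curve.

To show that $\rho=1$ is the threshold, we use the hardness result for uniform sparsest cut in~\cite{OpenAI}, in the form stated by Bonnet~\cite[Lemma~3]{Bonnet}. We take it from these preprints without proof. For a vertex set~$X$, let $\mu(X)$ be the fraction of all vertices that belong to~$X$.

\begin{lem}[\cite{OpenAI,Bonnet}]\label{lem:gap}
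Let $\eta=1/40000$. For every fixed integer $h\ge1$, a polynomial-time reduction maps each 3-CNF formula to a graph~$J$ with nonnegative rational edge weights such that the following holds. If the formula is satisfiable, some set~$S$ with $\eta\le\mu(S)\le1-\eta$ has cut weight at most~$1$. Otherwise, every set~$X$ has cut weight at least $h\,\mu(X)(1-\mu(X))$.
\end{lem}

\begin{thm}\label{thm:cuts}
Fix $k\ge2$ and $\alpha_1,\dots,\alpha_k\ge1$ with $\sum_i1/\alpha_i>1$. Given Lemma~\ref{lem:gap}, computing an $(\alpha_1,\dots,\alpha_k)$-approximate Pareto curve for the $k$-criteria minimum $s$-$t$-cut problem is $\textsf{NP}$-hard.
\end{thm}

\begin{proof}
Choose positive rationals $p_i<1/\alpha_i$ with sum~$1$, and a rational $\xi>0$ with $\alpha_i(p_i+3\xi)\le1-2\xi$ for all~$i$. Put $\kappa=\xi\eta/k$. Choose integers $D$ and~$h$ with $(1-\eta)^D\le\xi$ and $\kappa h\xi(1-\xi)>1$. Let $J$ be the graph of Lemma~\ref{lem:gap}, and let $N$ be its number of vertices.

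As in~\cite{Bonnet}, we pass to the Cartesian power~$J^D$. Its vertices are the $D$-tuples of vertices of~$J$. An edge changes one coordinate along an edge of~$J$ and has the weight of that edge divided by $N^{D-1}$.

Take $k-1$ copies of~$J^D$, with vertices $(v,i)$ for $1\le i<k$. Write $(v,0)=s$ and $(v,k)=t$ for all~$v$. An edge inside a copy costs $\kappa$ times its weight in the first objective. For each~$v$ and $1\le i\le k$, an edge between $(v,i-1)$ and $(v,i)$ costs $N^{-D}$ in the $i$-th objective. All other costs of these edges are zero. One more edge joins $s$ and~$t$ at cost $\xi\one$. An $s$-$t$-cut is described by the sets $X_i$ of all~$v$ for which $(v,i)$ is on the side of~$s$. Here $\mu(X_0)=1$ and $\mu(X_k)=0$.

\medskip

Suppose that the formula is satisfiable. The \emph{pattern} of a tuple records which of its coordinates lie in~$S$. Order the patterns lexicographically, and consider the set of tuples whose pattern precedes a given pattern~$\varphi$. An edge in coordinate~$j$ leaves this set only if it crosses the cut of~$S$ and the first $j-1$ coordinates agree with~$\varphi$. Such an initial segment therefore has cut weight at most $\sum_{j\ge1}(1-\eta)^{j-1}=1/\eta$.

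Let $X_i$ be the smallest initial segment with $\mu(X_i)\ge p_{i+1}+\dots+p_k$. Each pattern has measure at most~$\xi$, so $\mu(X_{i-1}\setminus X_i)\le p_i+\xi$. These sets are nested, and the resulting cut satisfies
\[
f_i\le(p_i+\xi)+\kappa k/\eta+\xi=p_i+3\xi\qquad\text{for all }i.
\]
An approximate Pareto curve must thus contain a cut with $f_i\le1-2\xi$ for all~$i$.

\medskip

Suppose now that the formula is unsatisfiable. By the Efron--Stein inequality~\cite{ES}, the variance $\mu(X)(1-\mu(X))$ of the indicator function of a set~$X$ in~$J^D$ is at most the sum, over all coordinates, of its expected variance when only that coordinate varies. Applying Lemma~\ref{lem:gap} to each copy of~$J$ in~$J^D$ shows that $X$ has cut weight at least $h\,\mu(X)(1-\mu(X))$.

By the choice of~$h$, a cut with $f_1\le1$ therefore has $\mu(X_i)<\xi$ or $\mu(X_i)>1-\xi$ for every~$i$. For some~$i$, we then have $\mu(X_{i-1})>1-\xi$ and $\mu(X_i)<\xi$, so $f_i>1-2\xi$. Hence no cut has $f_i\le1-2\xi$ for all~$i$, and an approximate Pareto curve decides satisfiability.
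\end{proof}

For $k=2$, the same instances show hardness for the budget-constrained problem with budget $p_1+3\xi$. The pairs $(1+\epsilon,1+\frac1\epsilon)$ from~\cite{HRTW} lie exactly on the curve $1/\alpha_1+1/\alpha_2=1$. Unless $\textsf{P}=\textsf{NP}$, neither factor can be lowered while keeping the other.

\section{Conclusion}

For a fixed number of nonnegative linear costs, common bases and integer submodular flows admit multicriteria approximation schemes. Minimum $s$-$t$-cuts, given Lemma~\ref{lem:gap}, admit no constant factors beyond the weighted sum threshold. An exact algorithm for the weighted sum problem is therefore compatible with both extremes.

\medskip

Our scheme may exceed every budget slightly, and we do not know whether one budget can be met exactly. The proof also relies on the fact that discarding elements never increases a cost, so it does not cover maximization objectives. Finally, the exponent of the running time is very large, and it is open whether it can be made independent of~$\epsilon$.

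\end{document}
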